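# Certifying Unsolvability of Temporal Planning with Self-Overlapping Producers and Open-Ended Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsolvability certification for dense-time temporal planning currently assumes that no action overlaps itself and that all fluents are bounded. We relax both assumptions under non-zero separation. We admit *resources*, i.e. unbounded natural-valued fluents with constant changes and lower-bound tests. Plan existence is decidable, and Ackermann-complete, if every self-overlapping action either has no maximum duration or merely produces resources when it ends, and at most one of the non-producers has an invariant. Neither the makespan nor the number of running instances is bounded, and every unsolvable problem of this kind has a Presburger certificate. With resources, we determine exactly which restrictions on the durations and invariants of self-overlapping actions give decidability. Without resources, planning with a single self-overlapping action is decidable exactly when that action lacks a positive minimum or a finite maximum duration.

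## 1 Introduction

A planner searches for actions that lead from an initial state to a goal. When it finds a plan, a small independent validator can confirm the answer. When it reports that there is no plan, confirmation needs a *certificate of unsolvability*, like those of Eriksson et al. [9] for classical planning.

Wang and Abdulaziz [22] brought such certification to temporal planning [10]. They encode a problem into timed automata, verify the encoding in Isabelle/HOL, and check the output of a model checker with a verified certificate checker. Their encoding has one automaton per action and a finite range per fluent. It therefore excludes plans in which an action overlaps itself, and it rejects problems for which no bounds on the fluents can be inferred.

Both restrictions respond to undecidability results. Gigante et al. [11] showed that self-overlap makes plan existence undecidable when interfering events need only be a non-zero time apart. Helmert [13] showed undecidability for unbounded fluents. However, launching many copies of a job that draws on a stock of material is a natural use of concurrency, and forbidding it can make a solvable problem unsolvable (Example 1).

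We ask how much self-overlap is compatible with complete certification. The difficulty is that each running instance needs its own clock and that every instance must eventually end. This resembles reachability in timed-arc Petri nets, which is undecidable [21]. Our main tool is a retiming lemma (Lemma 2). Any run of a timed automaton can be retimed so that all distances between its time points are simultaneously maximal, up to rounding, while its guards still hold. After this retiming, unboundedly many lower bounds on durations can be checked with finitely many counters.

We work with dense time and non-zero separation throughout. Our contributions are:

- **(Contribution i)** an exact encoding, into vector addition systems with one zero test, of problems with unbounded resources whose self-overlapping actions are *producers* or have no maximum duration, where at most one of the non-producers has an invariant (Section 3);
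- **(Contribution ii)** a correctness proof, which gives decidability and complete Presburger certificates for these problems (Theorem 1), and a matching Ackermann lower bound (Proposition 1);
- **(Contribution iii)** a decidability dichotomy for problems with resources, in terms of the durations and invariants of their self-overlapping actions (Theorem 2); and
- **(Contribution iv)** the corresponding classification without resources, which is complete for one self-overlapping action and for three or more, and leaves one family with two actions open (Theorem 3).

## 2 Background and Definitions

**Temporal Planning.** We use the grounded formalism of [22], extended with resources and self-overlap.

**Definition 1 (Temporal planning problem).** A *state* assigns values to propositions, to *bounded fluents*, which have declared finite domains, and to *resources*, which range over $\mathbb N$. The propositions and bounded fluents form its *finite part*.

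A *snap action* has a precondition, add and delete effects, and updates, all over the finite part. It is inapplicable if an update leaves a domain. For each resource $f$ that it mentions, it also has a *demand* $n\in\mathbb N$ and a *change* $e\in\mathbb Z$ with $n+e\ge0$. These stand for the precondition $f\ge n$ and the update $f:=f+e$. It reads $f$, and it writes $f$ if $e\neq0$.

An *action* $\pi$ consists of snap actions $\pi_{start}$ and $\pi_{end}$, an optional invariant over the finite part, and a non-empty duration interval $I_\pi\subseteq\mathbb Q_{\ge0}$ with rational or infinite endpoints. We write $l_\pi=\inf I_\pi$.

A *problem* $\Pi$ has finitely many actions, an initial state and a goal. The goal is a condition on the finite part together with lower bounds on resources. Each action is declared either *overlapping* or *ordinary*.

**Definition 2 (Interference).** Two snap actions interfere if one adds or deletes a proposition in the other's precondition, adds a proposition that the other deletes, or writes a fluent or resource that the other reads or writes.

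**Definition 3 (Valid plan).** A *plan* is a finite list of *instances* $\langle\pi,s,d\rangle$ with $s\in\mathbb Q_{\ge0}$ and $d\in I_\pi$. An instance contributes an occurrence of $\pi_{start}$ at time $s$ and one of $\pi_{end}$ at time $s+d$. The occurrences at one time form a *happening*. Happenings are applied in temporal order, each by applying its effects together. The plan is *valid* if:

1. distinct occurrences in a happening do not interfere, and each is applicable in the preceding state;
2. the invariant of an instance $\langle\pi,s,d\rangle$ holds after every happening at a time in $[s,s+d)$;
3. distinct instances of an ordinary action have disjoint intervals $[s,s+d]$; and
4. the last state satisfies the goal.

Occurrences are counted with multiplicity. Thus two instances cannot start together if their start snap action interferes with itself, for example by consuming a resource. As in [22], zero durations are allowed.

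**Definition 4 (Tame problem).** An overlapping action is a *producer* if its end has no precondition, no positive demand, and no effect other than increasing resources. It is *open-ended* if it is not a producer and $\sup I_\pi=\infty$. A problem is *tame* if every overlapping action is a producer or open-ended, and at most one open-ended action has an invariant.

Ordinary actions are unrestricted. Producers may have fixed durations and invariants. Open-ended actions may have arbitrary conditions and effects at both ends.

*Example 1.* A match can be lit once and burns for 5 time units. A producer of duration 2 can start only while the match burns. It consumes one unit of stock at its start and returns two at its end. The initial stock is 1. Three generations of instances can start in time, so a stock of 8 is reachable and a stock of 9 is not. Without self-overlap the maximum is 4. If durations are ignored there is no maximum.

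**Counter Systems.** A *vector addition system with states* (VASS) has finitely many control states and counters over $\mathbb N$. Its transitions add constant integer vectors to the counters. In a VASS *with one zero test*, transitions may also require one fixed counter to be zero. The system *accepts* if it can go from its initial to its final control state, with all counters zero at both ends.

We use the following results.

- **(V1)** Acceptance for VASS with one zero test is decidable [20], in Ackermannian time [12].
- **(V2)** If such a system does not accept, then some Presburger-definable set of configurations contains the initial configuration, is closed under transitions, and excludes the final configuration [5]. This extends Leroux's theorem for VASS [14]. We call a formula defining such a set a *Presburger certificate*.
- **(V3)** Acceptance is Ackermann-hard even without zero tests [8, 15].

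## 3 Encoding

The encoding has two stages. We first translate a tame problem into a timed automaton [3] with stores of ageing tokens. We then replace the clocks and ages with finite control and counters.

### 3.1 Store Automata

**Definition 5 (Store automaton).** A *store automaton* is a timed automaton with finitely many *stores*, which are initially empty. Guards compare clocks with integers, and runs have non-decreasing rational times. Each transition may perform one of the following operations.

- $\mathsf{put}(s,J)$ adds a token of age 0 to store $s$. Here $J$ is $[l,\infty)$ or $(l,\infty)$ with $l\in\mathbb N$. The token is *ripe* when its age lies in $J$.
- $\mathsf{take}(s)$ removes a ripe token from $s$.
- $\mathsf{empty}$ requires one fixed store to contain no tokens.
- $\mathsf{mark}(\beta)$ records a label $\beta$.
- $\mathsf{avoid}(\beta,c)$, with $c\in\mathbb N$, requires that no preceding $\mathsf{mark}(\beta)$ occurred exactly $c$ time units ago.

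A run is *accepting* if it ends in a final location with all stores empty.

We normalise a tame problem in three steps, none of which affects solvability.

1. Scale time so that all finite endpoints are integers.
2. Move duration 0 out of each overlapping action into a separate ordinary action. If two such instances coincide in a valid plan, then their snap actions write no fluent or resource, so one of them can be deleted.
3. Split each producer according to the durations $I_\pi\cap\{l_\pi\}$ and $I_\pi\setminus\{l_\pi\}$, dropping an empty part.

Each producer is now either *exact*, with $I_\pi=\{l_\pi\}$ and $l_\pi>0$, or *loose*, with $l_\pi\notin I_\pi$. We call all starts and ends *explicit*, except the ends of producers.

**Definition 6 (Automaton for a planning problem).** The automaton $\mathcal A(\Pi)$ has a store for each resource and each open-ended action. It has a clock $x_\pi$ for each ordinary action and each producer. Its locations record the finite part of the state, the running ordinary actions, and the producers that have been started. It begins by putting the initial amount of each resource into its store, with $J=[0,\infty)$.

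To simulate a happening, it chooses a set of explicit starts and ends that are pairwise non-interfering and applicable in the finite part. An ordinary action may start only if it is not running. It may end only if it is running or starts in this set. The resulting finite part must satisfy the invariants of the ordinary actions that are then running.

The set is processed by a chain of transitions. An auxiliary clock ensures that the chain takes place at one instant, strictly after the previous chain. Ends of overlapping actions come first, then starts, then ends of ordinary actions. A start or end of an overlapping action may be processed several times if it does not interfere with itself. Processing consists of the following steps.

| Occurrence | Steps |
|---|---|
| any, with demand $n$ and change $e$ on $f$ | $n$ times $\mathsf{take}(f)$, then $n+e$ times $\mathsf{put}(f,[0,\infty))$ |
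| any that interferes with the end of an exact producer $\pi$ | $\mathsf{avoid}(\pi,l_\pi)$ |
| start of an ordinary $\pi$ | reset $x_\pi$ |
| end of an ordinary $\pi$ | require $x_\pi\in I_\pi$ |
| start of an open-ended $\pi$ | $\mathsf{put}(\pi,I_\pi)$ |
| end of an open-ended $\pi$ | $\mathsf{take}(\pi)$ |
| start of a producer $\pi$ | reset $x_\pi$; one $\mathsf{put}(f,(l_\pi,\infty))$ per unit of $f$ that $\pi_{end}$ adds |
| start of an exact producer $\pi$ | $\mathsf{avoid}(\pi',l_{\pi'}-l_\pi)$ for each exact $\pi'$ with $l_{\pi'}\ge l_\pi$ whose end interferes with $\pi_{end}$; then $\mathsf{mark}(\pi)$ |

The chain finishes with a check for each overlapping action $\pi$ whose invariant is false in the new finite part. If $\pi$ is open-ended, the check is $\mathsf{empty}$ on its store. If $\pi$ is a producer that has been started, the check is $x_\pi\ge l_\pi$ when $\pi$ is exact and $x_\pi>l_\pi$ when it is loose.

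To accept, the automaton checks the finite part of the goal and that no ordinary action is running. It then waits, takes the amounts of resources that the goal requires, and takes any remaining resource tokens.

### 3.2 Counters

Fix a store automaton $\mathcal A$, and let $M$ be one more than its largest constant. We may assume that no clock ever exceeds $M$. To arrange this, an extra transition resets a clock that reaches $M$, and the location records that the clock is large until its next proper reset. We also add a clock that every transition resets.

The transitions of a run are its *points* $1,2,\dots$, with times $t_1\le t_2\le\cdots$. Point 0 has time 0 and resets all clocks. A point $m$ is *live at* $j$ if it is the last reset of some clock before $j$. So $j-1$ is live at $j$, and a point $m$ that is live at $j$ is live at every $i$ with $m<i\le j$.

Let $\langle v\rangle=(\lfloor v\rfloor+\lceil v\rceil)/2$. This rounding is monotone, odd, and commutes with adding integers. It preserves all comparisons with integers.

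**Definition 7 (Anchor).** An *anchor* consists of a clock, an integer $c\in[0,M]$, and a mode, which is *at* or *before*. Let $m$ be the last reset of that clock before $j$. Point $j$ *has* this anchor if, for all $i<j$,
$$
\langle t_j-t_i\rangle=\begin{cases}\langle t_m-t_i\rangle+c&\text{in mode at},\\ \lceil\langle t_m-t_i\rangle\rceil+c-\tfrac12&\text{in mode before}.\end{cases}\tag{1}
$$

Given $t_0,\dots,t_{j-1}$, any anchor can be *realised*. In mode *at*, take $t_j=t_m+c$. In mode *before*, take a rational $t_j<t_m+c$ so close to $t_m+c$ that $[t_j,t_m+c)$ meets none of the sets $t_i+\mathbb Z$ with $i<j$.

**Definition 8 (Type).** After transition $j$, the *age* of a point $i\le j$ is $\langle t_j-t_i\rangle$. Its *type* is $\mathsf{old}$ if its age exceeds $M$. Otherwise its type is the vector $(\langle t_{r(x)}-t_i\rangle)_x$, where $r(x)\le j$ is the last reset of clock $x$.

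The entries are multiples of $\frac12$ in $[-M,M]$, so there is a finite number $N$ of types. The age is the entry of the clock that is always reset.

An anchor and a set of resets determine how every type changes. Equation (1) gives the new age, and this replaces the entries of the clocks that are reset. The new ages of the live points are the rounded clock values. They determine both the truth of the guard and the type of the new point.

**Definition 9 (VASS for a store automaton).** The system $\mathcal V(\mathcal A)$ has $N+1$ *slots*. It has a counter $(s,J,k)$ for each operation $\mathsf{put}(s,J)$ and each slot $k$. Its control state records:

- the location, and the type of the last reset of each clock;
- for each label $\beta$, the set of types of the points that performed $\mathsf{mark}(\beta)$; and
- a type $\lambda(k)$ for each slot $k$, initially the type of point 0.

It simulates a transition in three phases.

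1. *Advance.* Guess an anchor. Check that the rounded clock values lie in $[0,M]$ and satisfy the guard. Update all recorded types.
2. *Recycle.* Choose slots $k\ne k'$ with $\lambda(k)=\lambda(k')$, which exist by counting. Move any number of units from counters $(s,J,k)$ to the corresponding counters $(s,J,k')$. Set $\lambda(k)$ to the type of the new point.
3. *Operate.* For $\mathsf{put}(s,J)$, increment $(s,J,k)$. For $\mathsf{take}(s)$, decrement some $(s,J,k'')$ such that $\lambda(k'')$ is $\mathsf{old}$ or has its age in $J$. Perform $\mathsf{mark}$ and $\mathsf{avoid}$ on the recorded sets. For $\mathsf{empty}$, test an additional counter that holds the total for the fixed store.

From a final location, it may move to its final control state.

The second phase cannot check that slot $k$ has been emptied. No such check is needed, because a token left behind is merely treated as younger than it is.

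## 4 Correctness

We first relate plans to runs. We then show that runs with anchors suffice, and that the counters simulate these exactly.

**Lemma 1.** *A tame problem $\Pi$ has a valid plan if and only if $\mathcal A(\Pi)$ has an accepting run.*

*Proof.* Take a valid plan, shifted to start at a positive time, and simulate its explicit occurrences. Let each end of an open-ended instance take the token put by its start.

The tokens of a producer instance started at $s$ are ripe at time $t$ exactly when $s+l_\pi<t$. This holds whenever the instance has ended before $t$. Hence the number of ripe tokens of a resource before a happening is at least its value in the plan, and every $\mathsf{take}$ succeeds. A failing $\mathsf{avoid}$ would exhibit two simultaneous interfering occurrences.

Suppose that the invariant of $\pi$ is false after time $t$. Then every instance of $\pi$ started by $t$ has ended by $t$, so the check at the end of the chain succeeds. The goal check succeeds once all tokens are ripe.

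Conversely, an accepting run determines all starts, and the ends of all ordinary and open-ended instances. End each exact instance at $s+l_\pi$. For each loose instance, choose an interval $(s+l_\pi,s+l_\pi+\gamma)\subseteq s+I_\pi$ that contains none of the times fixed so far. End the loose instances at pairwise distinct rational times in these intervals.

A producer instance now ends before an explicit happening at $t$ exactly when $s+l_\pi<t$. So the ripe tokens equal the resource values, and all demands are met. Processing a happening sequentially is harmless, because an occurrence that writes a resource is the only one in its happening that mentions it.

Loose ends coincide with nothing. The second row of the table prevents exact ends from interfering with explicit occurrences. If two exact ends coincide, the instance processed later has the shorter or equal duration, so the last row prevents them from interfering.

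Ends of producers do not change the finite part. It therefore suffices to check invariants after explicit happenings, as the automaton does. The remaining conditions of Definition 3 are checked directly. ∎

**Lemma 2 (Retiming).** *If $\mathcal A$ has an accepting run, then it has one in which every point $j\ge1$ has an anchor.*

*Proof.* Let the given run have times $t'_j$. We keep its transitions and its choice of tokens. Starting from $t_0=0$, we construct times $t_j$ such that, for all $i<j$:

- (a) $\langle t_j-t_i\rangle\ge\langle t'_j-t'_i\rangle$;
- (b) equality holds if $i$ is live at $j$; and
- (c) equality holds if $t_j-t_i$ is an integer.

This suffices. By (b), the times are non-decreasing and the guards hold. By (a), every token taken is ripe. By (c), every $\mathsf{avoid}$ succeeds.

Suppose that $t_0,\dots,t_{j-1}$ have been constructed. For $m$ live at $j$ and any $i<j$, we claim that
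$$\langle t_m-t_i\rangle\ge\langle t'_m-t'_i\rangle,\tag{2}$$
with equality if $i$ is live at $j$ or $t_m-t_i$ is an integer. For $i<m$ this is the induction hypothesis. For $i=m$ it is trivial. For $i>m$, the point $m$ is live at $i$, so (b) and oddness give equality.

Suppose first that $t'_j=t'_m+c$ for some $m$ live at $j$ and some integer $c$. Set $t_j=t_m+c$. This realises an anchor in mode *at*, and (a)–(c) follow by adding $c$ to (2).

Otherwise, let $t'_m+c$ be the least number above $t'_j$ with $m$ live at $j$ and $c\in\mathbb Z$. Then $c=\lceil t'_j-t'_m\rceil\in[0,M]$. Realise the corresponding anchor in mode *before*. For every $i<j$,
$$\langle t_j-t_i\rangle=\lceil t_m-t_i\rceil+c-\tfrac12\ \ge\ \lceil t'_m-t'_i\rceil+c-\tfrac12\ \ge\ \langle t'_j-t'_i\rangle .$$
The first inequality follows from (2), and the second from $t'_j<t'_m+c$. This proves (a), and (c) is vacuous.

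Let $i$ be live at $j$. The first inequality is then an equality by (2). The second is an equality because $[t'_j,t'_m+c)$ does not meet $t'_i+\mathbb Z$. This proves (b). ∎

**Lemma 3.** *$\mathcal A$ has an accepting run if and only if $\mathcal V(\mathcal A)$ accepts.*

*Proof.* Given an accepting run, apply Lemma 2. Let $\mathcal V(\mathcal A)$ guess its transitions and anchors, and move all units whenever it recycles a slot. Each token is then counted in a slot $k$ such that $\lambda(k)$ is the type of the point that put it. All operations succeed, and the counters end at zero.

Conversely, take an accepting computation of $\mathcal V(\mathcal A)$ and realise its anchors in order. The recorded types of resets and marks are then correct. Hence the times are non-decreasing, and the guards and $\mathsf{avoid}$ conditions hold.

Identify counter units with tokens. We maintain, for each slot $k$, a point $p_k$ of type $\lambda(k)$ such that every token in the slot was put at or before $p_k$. Initially $p_k=0$. When slot $k$ is recycled into $k'$ at point $j$, replace $p_{k'}$ by $\max(p_k,p_{k'})$, which has the same type, and replace $p_k$ by $j$. This preserves the property however many tokens were moved.

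A token taken from slot $k$ is at least as old as $p_k$, so it is ripe. Recycling preserves the total of each store, so the emptiness tests and the final condition hold. ∎

**Theorem 1.** *Plan existence for tame problems is decidable in Ackermannian time. A tame problem $\Pi$ is unsolvable if and only if $\mathcal V(\mathcal A(\Pi))$ has a Presburger certificate.*

*Proof.* The system $\mathcal V(\mathcal A(\Pi))$ has one zero test and is computable in elementary time. By Lemmas 1 and 3, it accepts exactly when $\Pi$ is solvable. Apply (V1) and (V2). ∎

Checking a certificate means deciding three Presburger sentences, one for each condition in (V2).

## 5 Limits of Certification

Solvable problems can be enumerated by enumerating plans. A sound and complete system of checkable unsolvability certificates for a class would therefore make the class decidable. We now determine when this is possible.

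**Definition 10 (Profile).** A *profile* is a finite list of duration intervals other than $\{0\}$, some of which are *flagged*. A problem has this profile if its overlapping actions have these intervals and only the flagged ones have invariants.

**Theorem 2.** *For problems with resources and a fixed profile, plan existence is decidable if and only if all intervals of the profile are unbounded and at most one is flagged.*

**Theorem 3.** *Consider problems without resources and with a fixed profile.*

1. *If the profile is a single interval $I$, flagged or not, plan existence is decidable if and only if $\inf I=0$ or $\sup I=\infty$.*
2. *For longer profiles the criterion of Theorem 2 holds, with one possible exception: profiles of exactly two intervals with infimum 0, of which one is bounded and the other is unbounded and unflagged.*

Our reductions use a common way of controlling actions.

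**Definition 11 (Script).** A *script* is a finite automaton over letters $\mathsf{start}(\pi)$, $\mathsf{end}(\pi)$, $\mathsf{probe}(\pi)$, $\mathsf{inc}(f)$ and $\mathsf{dec}(f)$. An *execution* is an accepted word with strictly increasing positive rational times such that:

- the starts and ends of each $\pi$ are paired into instances with durations in $I_\pi$, which are disjoint if $\pi$ is ordinary;
- no instance of $\pi$ is running at a $\mathsf{probe}(\pi)$; and
- the resources, initially zero, stay non-negative.

**Lemma 4.** *From a script one can construct in polynomial time a problem that is solvable exactly when the script has an execution. The construction adds only ordinary actions of duration 0, and only probed actions have invariants.*

*Proof.* Give each edge of the script an intermediate state, and represent all states by propositions. An edge is traversed by two instantaneous actions. Each requires and deletes the current state and adds the next.

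For $\mathsf{start}(\pi)$, the first action also adds a request proposition. The snap action $\pi_{start}$ requires and deletes this request, and adds an acknowledgement. The second action requires and deletes the acknowledgement. Ends are treated in the same way.

For $\mathsf{probe}(\pi)$, the two actions delete and restore an initially true proposition, which is the invariant of $\pi$. For $\mathsf{inc}$ and $\mathsf{dec}$, the first action changes the resource. The goal is the accepting state, which we may take to be unique.

In every reachable state, the applicable non-empty snap actions interfere with each other and with themselves. They therefore occur one at a time, and a valid plan spells an execution. Conversely, the instantaneous actions can be inserted into any execution because time is dense. ∎

**Proposition 1.** *Plan existence for tame problems is Ackermann-hard, even without fluents, resources or invariants.*

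*Proof.* Read a VASS with unit updates as a script. Each counter is an overlapping action with interval $[1,\infty)$, incremented by starts and decremented by ends. An execution gives an accepting computation. An accepting computation gives an execution with one letter per time unit. Apply (V3). ∎

**Lemma 5.** *Plan existence without resources is undecidable for every profile that contains one of the following:*

1. *a bounded interval with positive infimum;*
2. *two intervals, each of which is bounded or flagged;*
3. *a bounded interval and another interval with positive infimum; or*
4. *a bounded interval and two other intervals.*

*With two resources, it is undecidable for every profile that contains a bounded interval.*

*Proof.* We use machines with finite control and one register. An instruction changes the register from $dk+r$ to $d'k+r'$, where $d,d'\ge1$ and $r,r'\ge0$ are constants and $k\ge0$ is arbitrary. Encoding two counters as $2^a3^b$ shows that halting from register value 1 is undecidable [17].

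Represent such an instruction by the words $E^rS^{r'}(E^dS^{d'})^*$. A script can generate sequences $w_0,\dots,w_h$ in which $w_0=S$, the inner words follow a path of instructions to the halting state, and $w_h\in E^*$. The machine halts exactly when some such sequence satisfies
$$\#_E(w_{i+1})=\#_S(w_i)\qquad\text{for all }i<h.\tag{3}$$
It remains to enforce (3). Unused overlapping actions are given unsatisfiable preconditions.

*Rounds.* The script works in rounds. It uses an ordinary action $b$ of fixed duration $\eta$ and ordinary *pause* actions of fixed durations greater than $\eta$. Round $\rho$ starts $b$, ends the previous pause, starts a pause of duration $\delta_\rho$, executes a payload, and ends $b$. The first round ends no pause and the last starts none. For an instance with interval $I$ started in the payload of round $\rho$, we have:

- (R1) if $\eta<\inf I$, it does not end in round $\rho$; and
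- (R2) if $\delta_\rho+\delta_{\rho+1}-\eta>\sup I$, it ends by round $\rho+1$.

To construct executions, we begin round $\rho+1$ exactly $\delta_\rho$ after round $\rho$. Suppose that the instances of one action started in round $\rho$ are to end, in the same order, in round $\rho+1$. They can all be given duration $\delta_\rho$. Their ends then fall after the end of the pause and before the end of $b$, and the other letters fit between them by density. In each case below, this turns a sequence satisfying (3) into an execution.

*Case 1.* Let $A$ have interval $I$ with $0<l=\inf I$ and $u=\sup I<\infty$. Use a single pause duration $\delta\in I$ with $2\delta>u$, and take $\eta<\min(l,2\delta-u)$. The payloads are the words $w_i$, with $S=\mathsf{start}(A)$ and $E=\mathsf{end}(A)$. By (R1) and (R2), every instance ends in the round after its start. This gives (3).

*Case 2.* Let the actions be $A_0$ and $A_1$, with indices read modulo 2. In $w_i$, put $S=\mathsf{start}(A_i)$ and $E=\mathsf{end}(A_{i-1})$. If $A_{i-1}$ has an unbounded interval, append $\mathsf{probe}(A_{i-1})$.

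Choose positive $\delta_i\in I_{A_i}$ whose sum exceeds each finite supremum. This is possible by taking each $\delta_i$ close to its supremum. For small $\eta$, either (R2) or the probe forces each instance to end in the next round. This gives (3).

*Case 3.* Let $A$ have finite supremum $u$, and let $B$ have infimum $l>0$. By Case 1, we may assume that $I_B$ is unbounded. Take $\delta\in I_A$ with $2\delta>u$, and $\eta<\min(\delta,l,2\delta-u)$. Put $S=\mathsf{start}(A)\,\mathsf{start}(B)$ and $E=\mathsf{end}(A)\,\mathsf{end}(B)$.

Between consecutive words, insert a fixed number $k>l/\delta$ of rounds with payload $(\mathsf{end}(A)\,\mathsf{start}(A))^*$. These preserve the number of running instances. They allow all instances of $A$ to be renewed while those of $B$ exceed their minimum duration.

Suppose that $n=\#_S(w_i)$ instances of each action are running after $w_i$. Then (R2) for $A$ gives $\#_E(w_{i+1})\ge n$, and (R1) for $B$ gives $\#_E(w_{i+1})\le n$. Induction gives (3).

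*Case 4.* Let $A$ have finite supremum $u$. By Cases 2 and 3, we may assume that the other actions $B_0,B_1$ have unbounded intervals with infimum 0. Take $\delta\in I_A$ with $2\delta>u$, and $\eta<\min(\delta,2\delta-u)$. In $w_i$, put $S=\mathsf{start}(A)\,\mathsf{start}(B_i)$ and $E=\mathsf{end}(A)\,\mathsf{end}(B_{i-1})$, again with indices modulo 2.

Suppose that after $w_i$ exactly $n=\#_S(w_i)$ instances of each of $A$ and $B_i$ are running, and none of $B_{i-1}$. Then $\#_E(w_{i+1})\ge n$ by (R2), and $\#_E(w_{i+1})\le n$ because $w_{i+1}$ starts no instance of $B_i$. Induction gives (3).

This last argument uses $B_0$ and $B_1$ only as counters, so two resources can replace them. ∎

*Proof of Theorems 2 and 3.* A problem whose profile meets the criterion of Theorem 2 is tame, so Theorem 1 applies. Any other profile has two flagged intervals or a bounded interval. Lemma 5 then gives undecidability with resources, which proves Theorem 2.

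Now consider a profile that fails the criterion and falls under none of the four cases of Lemma 5. It has exactly one bounded interval, and this has infimum 0. It has at most one other interval, which is unbounded, unflagged and has infimum 0. With that other interval, it is the exception in Theorem 3. Without it, plan existence without resources is decidable, as Appendix A shows. ∎

## 6 Discussion

We showed that unsolvability can always be certified for tame problems, although they allow unbounded self-overlap, resources and makespan. With resources, no weaker condition on durations and invariants alone suffices. Producers escape this dichotomy because they restrict the end snap action.

Our starting point was the encoding of Wang and Abdulaziz [22], which uses ideas of Gigante et al. [11]. Self-overlap is also excluded by the unsolvability procedures of Panjkovic et al. [18] and by the recent compilation of Micheli et al. [16]. Earlier decidability results with self-overlap rely on discrete time [19] or a fixed minimum separation [11]. Our Case 1 refines the undecidability theorem of [11] to a single overlapping action with any two-sided interval. Like our other reductions, it uses the instantaneous actions that [22] permits.

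The closest models in verification are timed-arc Petri nets. Their coverability problem is decidable [1], but it does not express that every instance ends. Their reachability problem is undecidable [21]. Akshay et al. [2] confine urgency to the bounded part of a net, and decide reachability for subclasses derived from time Petri nets. Our separation of ordinary from overlapping actions follows the same principle. To our knowledge, those reachability results do not cover consuming unboundedly many independently ageing tokens in bounded time. Clemente et al. [7] obtain decidability by forbidding synchronisation instead.

Lemma 2 builds on the region construction [3] and on the observation, used in LU-abstraction [4], that larger values are better for clocks tested only from below. Appendix A uses cycle decompositions in the manner familiar from one-counter automata.

As future work, we would like to settle the exceptional profiles of Theorem 3. The proofs here have not been formalised. Soundness of a certificate checker needs only the direction from plans to counter computations, together with a decision procedure for Presburger arithmetic, and a verified procedure exists in Isabelle/HOL [6].

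## A Proof of the Remaining Case of Theorem 3

Let $\Pi$ have no resources and one overlapping action $\pi$, whose interval is bounded and has infimum 0. After scaling and separating duration 0, the interval is $(0,u]$ or $(0,u)$ with $u$ an integer. We reduce plan existence to an untimed problem and then decide that problem.

**Definition 12 (Window automaton).** A *window automaton* is a finite graph with initial and final vertices. Its edges are unlabelled or labelled $\mathsf{put}$, $\mathsf{take}$, $\mathsf{empty}$, $\mathsf{open}$ or $\mathsf{close}$. On every path from the initial vertex, the number of opens minus the number of closes lies between 0 and a given bound $N$. At final vertices it is 0.

Let $P(a,b)$ and $T(a,b)$ count the puts and takes between positions $a$ and $b$ of a path. The *height* at position $p$ is $x_p=P(0,p)-T(0,p)$. The $k$-th *window* is the interval $[i,w]$ of positions between the $k$-th open and the $k$-th close. It is *satisfied* if $x_i\le T(i,w)$. Equivalently, for one and hence every $p\in[i,w]$,
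$$x_p\le P(i,p)+T(p,w).\tag{4}$$

A path from the initial to a final vertex is *legal* if its heights are non-negative, and are zero at each $\mathsf{empty}$ edge and at the end. It is *valid* if, in addition, all its windows are satisfied.

**Lemma 6.** *One can compute a window automaton that has a valid path exactly when $\Pi$ is solvable.*

*Proof.* Apply Definition 6, treating $\pi$ as open-ended. Change the meaning of $\mathsf{take}$ so that the token must not be *expired*, i.e. its age must respect the upper bound of $I_\pi$. Ends of $\pi$ are processed before starts, so ages at a $\mathsf{take}$ are automatically positive. The proof of Lemma 1 applies unchanged.

Next, replace mode *before* by a mode *after*, in which $t_j$ lies just above $t_m+c$. The second line of (1) becomes $\lfloor\langle t_m-t_i\rangle\rfloor+c+\frac12$. In the proof of Lemma 2, choose the greatest $t'_m+c$ below $t'_j$. The same argument gives (a) with the inequality reversed, together with (b). Hence runs with anchors again suffice, and finite control can track their types.

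The window automaton guesses such a run and groups its points into consecutive *batches*. An $\mathsf{open}$ seals the current batch, and a $\mathsf{close}$ discards the oldest sealed batch. The control stores the type of the first point of each undiscarded batch. It allows at most $N$ such batches, where $N$ is the number of types, and it forbids any transition that would make one of these points expired. All batches must be discarded at the end.

Given a valid path, take tokens in the order in which they were put. Each token is then taken before its batch is discarded, so it is not expired.

Conversely, given an accepting run with anchors, group together the points that first expire at the same transition. The points that never expire form the last batch. Seal each batch after its last point, and discard it just before it expires or at the end of the run. All tokens present at the sealing have been taken by then, so its window is satisfied. Points of equal type expire together, so at most $N$ batches are stored at once. ∎

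**Lemma 7.** *It is decidable whether a window automaton has a valid path.*

*Proof.* We replace condition (4) at large heights by a condition that finite control can check.

Let the graph have $n\ge2$ vertices. A *loop* is a simple cycle with at least one put or take and no other labels. The *effect* of a path is its number of puts minus its number of takes.

Consider a window with no $\mathsf{empty}$ edge. The other opens and closes cut it into fewer than $2N$ pieces, each of which decomposes into simple cycles and a simple path. So all but at most $K=2Nn$ of its puts and takes belong to loops of this decomposition.

Call a window *free* if it visits, at height at least $n$, a vertex on a loop of effect 0. Inserting copies of this loop satisfies the window, changes no other height, and harms no other window. It thus suffices to find a *good* path, meaning a legal path whose windows are all free or satisfied.

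Annotate the graph so that each window is declared *hard* or *soft* when it opens. A soft window may close only after an extra edge has recorded a visit showing that it is free. This edge requires height at least $n$. Let the annotated graph have $n'\ge n$ vertices.

A *calm cycle* is a simple cycle of the annotated graph with no $\mathsf{empty}$ edge and no open or close of a hard window. Every loop lifts to a calm cycle under any annotation. Put
$$G=(2N+1)n',\qquad B=K+n(K+G),\qquad B'=B+G+2 .$$

Call a window *rich* if it visits a vertex on a loop with a put, and later a vertex on a loop with a take. A *sketch* is a legal annotated path with disjoint marked subpaths, called *arches*, such that:

1. each arch stays above height $B$, begins at a vertex on a calm cycle of positive effect, and ends at a vertex on a calm cycle of negative effect;
2. every position outside the interiors of the arches has height at most $B'$; and
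3. every hard window within the interior of an arch is rich, and every other hard window is satisfied.

A one-counter automaton can guess and check a sketch. Its counter holds the height. A hard window that must be satisfied has a position of height at most $B'$, so (4) needs counting only up to $B'$. Emptiness of one-counter automata is decidable. It remains to show that a sketch exists exactly when a good path does.

*From a good path to a sketch.* Declare exactly the non-free windows hard. Consider a hard window $[i,w]$ that stays above $B$. By (4), it has more than $B$ puts and more than $B$ takes. At the first $p$ with $P(i,p)=K+1$, condition (4) gives $T(p,w)>K$. Hence the window is rich.

Its decomposition has more than $K+G$ loops, none of effect 0. If none of them is positive, the effect of the window is at most $-G$. If none is negative, the effect is at least $G$.

Now consider a subpath above $B$ that visits no vertex on a positive calm cycle. Choose a maximal family of $r$ disjoint hard windows within it. None of the $r+1$ gaps contains a whole hard window, so each has at most $2N$ hard opens and closes. These cut the gap into at most $2N+1$ pieces, each of effect at most $n'$. The effect of the subpath is therefore at most $(r+1)G-rG=G$. Symmetrically, a subpath above $B$ that visits no vertex on a negative calm cycle has effect at least $-G$.

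Take any maximal subpath above $B$ that exceeds $B'$. Its initial climb from $B+1$ to $B'$ has effect $G+1$, so it visits a vertex on a positive calm cycle. Likewise, its final descent from $B'$ to $B+1$ visits a vertex on a negative calm cycle. Mark the part between these two visits as an arch. The result is a sketch.

*From a sketch to a good path.* Treat each arch separately. Let $C^+$ and $C^-$ be the calm cycles at its ends, and let $C^-$ have effect $-g$. Insert $hg$ copies of $C^+$ at its beginning, with $h$ large.

Then go through the original interior positions in order. At each, consider in turn every loop through its vertex. With $x$ the current height, insert a multiple of $g$ copies of the loop as follows.

- If its effect is non-negative, insert at least $x$ copies.
- If its effect is negative, insert the least multiple that brings the height down to some $x'\le x/(n+1)$.

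In the second case $x'>x/(n+1)-gn$. Also $x-x'\ge nx'$, so at least $x'$ copies are inserted.

The number of insertions does not depend on $h$, so all interior heights tend to infinity with $h$. For large $h$, the height at the end of the arch exceeds its original value by a multiple of $g$. Insert copies of $C^-$ to restore that value. Since $B\ge2n'$, the new path is legal and its soft windows are still free.

A hard window that is not within the interior of an arch retains a position of unchanged height, and it only gains puts and takes. It remains satisfied by (4).

Finally, take a hard window within the interior of an arch. Suppose that some loop inserted in it has both a put and a take. If the effect of that loop is non-negative, the insertion supplies at least $x$ takes, so (4) holds just before it. If the effect is negative, it supplies at least $x'$ puts, so (4) holds just after it.

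Otherwise every inserted loop has only puts or only takes. By richness, some insertion of puts is followed, as the next insertion, by one of takes. The first raises the height to some $y$ using at least $y/2$ puts. The second ends at height at most $(y+D)/3$, where $D$ is the length of the sketch. For large $h$ this is at most $y/2$, so (4) holds there. The new path is therefore good. ∎

Lemmas 6 and 7 complete the proof of Theorem 3.
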